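# The Sample Complexity of Unpaired Counterfactual Inference with Nonlinear Decoders and Random Latent Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbation modelling, batch correction and counterfactual fairness all ask how one individual would look under another condition, given data in which nobody is observed twice. We study this question for an arbitrary class of $e^P$ pairs of bi-Lipschitz decoders, with noiseless observations. The unknown latent distribution is a $2d$-dimensional Gaussian perturbed by random interactions of orders $1,\dots,Q$. For $2\le k\le Q$ and $d^k\log d\ll P\ll d^{k+1}$, we prove that $\Theta(\sqrt{Pd^{k-1}})$ unpaired samples are sufficient for every such class, and necessary for some, to predict individual counterfactuals to a small fixed accuracy. The sample size is therefore sublinear in $P$, and its exponent in $d$ jumps by $1/2$ when $P$ passes from one such range to the next. In the same model, with high probability, every member of a family of $e^{o(d^{Q+1})}$ Lipschitz conditional VAEs with fixed posterior variance predicts accurate counterfactuals once its population reconstruction and alignment losses are small. Our estimator is not computationally efficient.

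## 1 Introduction

Sequencing destroys a cell, so a perturbation experiment yields one sample of control cells and a separate sample of treated cells. A popular way to predict the response of an individual cell is to train a conditional VAE (CVAE) whose representation is independent of the condition. One then encodes the cell as a control and decodes it as treated (Lotfollahi et al., 2019).

Foster et al. (2022) introduced the Contrastive Mixture of Posteriors (CoMP) penalty for this purpose and asked when the resulting prediction is correct. They located the obstacle in the symmetries of the latent distribution. A Gaussian latent variable can be rotated in one condition without changing the data, whereas independent, asymmetric, non-Gaussian sources identify the counterfactual if the decoders are linear. Their experiments used nonlinear decoders, and they left that case open.

Two difficulties arise beyond the linear case. Every smooth positive density has nonlinear symmetries, so some restriction on the decoders is needed (Moriakov et al., 2020; Braun et al., 2026). Moreover, identifiability alone does not give a usable sample size, since nonparametric comparison of two distributions suffers from the curse of dimensionality.

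We restrict only the description length $P$ and the distortion of the decoders, and we take the latent distribution to be a random perturbation of the Gaussian prior. Half of its $2d$ coordinates depend on the other half through an additive Gaussian process with interactions of orders up to $Q$. The weights of the perturbation can be arbitrarily small constants, and $Q\ge2$ is any fixed integer. For finite decoder classes, noiseless observations and a fixed target accuracy, we prove two results.

- **Alignment implies correct counterfactuals up to a capacity threshold.** If $P\ll d^{Q+1}$, any Lipschitz map from a family of $e^P$ that approximately matches the two conditions is close to the true counterfactual map (Theorem 2). This applies to the population CoMP penalty (Corollary 3). The threshold is sharp up to a logarithm (Proposition 4).
- **The optimal sample size is $\sqrt{Pd^{k-1}}$.** This holds for the worst class when $2\le k\le Q$ and $d^k\log d\ll P\ll d^{k+1}$ (Theorem 5). It is far too few samples to estimate the order-$k$ interactions on which our estimator relies.

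## 2 Background

### 2.1 Counterfactual inference from unpaired data

A latent variable $z\in\mathbb R^{2d}$ has law $r$ and is independent of a condition $c\in\{0,1\}$. We observe $x=f_c(z)$ in a Euclidean space of any dimension. Each decoder is $L$-bi-Lipschitz:
$$L^{-1}|z-z'|\le|f_c(z)-f_c(z')|\le L|z-z'|.$$
The data are independent samples from $p_0=(f_0)_\#r$ and $p_1=(f_1)_\#r$. The counterfactual of $f_0(z)$ is $f_1(z)$, so the error of a predictor $M$ is
$$\operatorname{err}(M)=\Big(\tfrac1d\,\mathbb E_{z\sim r}\,|M(f_0(z))-f_1(z)|^2\Big)^{1/2}.$$
In our model, returning an unrelated treated individual has error of order one.

A *class of size $P$* is a set $\mathcal F$ of at most $e^P$ decoder pairs $f=(f_0,f_1)$. For example, the $L$-bi-Lipschitz members of any architecture with $w$ weights of $b$ bits each form a class of size $wb$.

### 2.2 Aligned conditional VAEs

Consider a CVAE with posteriors $N(\mu_c(x),\tau^2I_D)$ and decoder means $g_c$. Its latent dimension $D$ is arbitrary. Let $q_c$ be the law of $\mu_c(x)+\tau\omega$, where $x\sim p_c$ and $\omega\sim N(0,I_D)$. The encode–swap–decode predictor is
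$$M(x)=g_1(\mu_0(x)+\tau\omega).\tag{1}$$
For two conditions, the population CoMP penalty is a weighted sum of $\mathrm{KL}(q_0\|q_1)$ and $\mathrm{KL}(q_1\|q_0)$.

We call a randomised map $M(x,\omega)$ $L$-Lipschitz if it is $L$-Lipschitz in $x$ for each $\omega$ and square integrable in $\omega$. Its error includes an average over $\omega$.

## 3 The latent distribution

We build interactions from a feature of a single coordinate.

**Assumption 1.** The map $a:\mathbb R\to\mathbb R^m$ is Lipschitz and injective, with $|a|=1$ and $\inf_{s,t}\langle a(s),a(t)\rangle>-1$. For $t\sim N(0,1)$, we have $\mathbb E\,a(t)=0$ and $\mathbb E\,a(t)a(t)^\top=I/m$.

One example is $a=2^{-1/2}(\cos2\pi F,\sin2\pi F,\cos4\pi F,\sin4\pi F)$, where $F$ is the normal distribution function. Its inner products are at least $-9/16$.

The features of order $j$ are
$$\Phi_j(u)=\binom dj^{-1/2}\big(a(u_{i_1})\otimes\cdots\otimes a(u_{i_j})\big)_{i_1<\dots<i_j}\in\mathbb R^{N_j},\qquad N_j=m^j\binom dj\asymp d^j.$$
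They satisfy $|\Phi_j|=1$. Under $u\sim N(0,I_d)$ they are centred, have covariance $I/N_j$, and are uncorrelated across orders. Write $\kappa_j(w,u)=\langle\Phi_j(w),\Phi_j(u)\rangle$.

Fix $Q\ge2$ and positive weights with $\sigma^2+\theta_1^2+\dots+\theta_Q^2=1$. Draw $G=(G_1,\dots,G_Q)$, where the $G_j\in\mathbb R^{d\times N_j}$ have independent standard normal entries. The latent law $r_G$ is that of $z=(u,v)$, where
$$v=\xi_G(u)+\sigma\chi,\qquad \xi_G=\sum_{j=1}^Q\theta_jG_j\Phi_j,\qquad u,\chi\sim N(0,I_d)\text{ independent}.\tag{2}$$
Each coordinate of $\xi_G$ is an additive Gaussian process in the sense of Duvenaud et al. (2011). The same $G$ governs both conditions and is unknown. Averaging over it recovers the usual VAE prior:
$$\mathbb E_G\,r_G=\gamma:=N(0,I_{2d}).$$

Throughout, $c$ and $C$ denote positive constants that may depend on $a$, $Q$, the weights, $L$ and the accuracy $\varepsilon$. They never depend on $d$, $P$, $D$ or the dimension of $x$. We always take $d$ sufficiently large.

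## 4 Contrasting predictive distributions

A training sample from one condition gives a slight ability to predict further samples. Our estimator checks whether translated controls are predictable in the same way.

**Removing low orders.** Fix $k$, and put $B=(G_j)_{j<k}$ and $s^2=\sigma^2+\sum_{j\ge k}\theta_j^2$. Define
$$S_B(u,v)=\Big(u,\ \sum_{j<k}\theta_jG_j\Phi_j(u)+sv\Big).$$
Then $r_G$ is the image under $S_B$ of a law of the form (2) with no orders below $k$ and all remaining weights divided by $s$. We call this the *reduced model of order $k$*.

We treat $S_B$ as an extra decoder layer. That is, we replace $\mathcal F$ by all pairs $(f_0\circ S_B,f_1\circ S_B)$, with $B$ in a grid of $e^{O(d^k\log d)}$ points (Appendix A.3). The rest of this section uses the reduced model and the enlarged class.

**The contrast.** Take controls $x_1,\dots,x_n$ and treated observations $x'_1,\dots,x'_{2n}$. For $f\in\mathcal F$, let $f_c^-$ extend $f_c^{-1}$ to the whole observation space with the same Lipschitz constant, by Kirszbraun's theorem. Put $M_f=f_1\circ f_0^-$, and let $\operatorname{dist}_f$ be the distance to the image of $f_1$.

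For each *challenger* $f$ and *candidate* $f'$, proceed as follows.

1. Let $\bar r_f$ be the predictive law $\mathbb E[r_G\mid z_1,\dots,z_n]$, evaluated at $z_i=f_1^-(x_i')$. This is ordinary Gaussian process regression.
2. Express the candidate in the challenger's coordinates as $h=f_1^-\circ M_{f'}\circ f_0$.
3. Choose a bounded Lipschitz function $\varphi_0$ whose iterates $\varphi_{i+1}(z)=\inf_{z'}\{\varphi_i(z')+|z-z'|^2\}$ satisfy
$$\int\varphi_6\,d\bar r_f-\int\varphi_0\circ h\,d\bar r_f\ \ge\ \tfrac17W_2^2(\bar r_f,h_\#\bar r_f).\tag{3}$$
4. With $y_i=M_{f'}(x_i)$, compute $\Delta(f,f')=\Delta_1+\Delta_2^2$, where
$$\Delta_1=\frac1n\sum_{i=1}^n\big[\varphi_4(f_1^-(x'_{n+i}))-\varphi_2(f_1^-(y_i))\big],\qquad \Delta_2=\frac1n\sum_{i=1}^n\big[\operatorname{dist}_f(y_i)-\operatorname{dist}_f(x'_{n+i})\big].$$

Since $\varphi_6(z)=\inf_{z'}\{\varphi_0(z')+|z-z'|^2/6\}$, Kantorovich duality shows that the supremum of the left side of (3) is $W_2^2/6$ (Villani, 2009, Theorem 5.10). So step 3 is possible. Searching a fixed countable dense family makes the choice measurable.

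The estimator is $M_{\hat f}$, where $\hat f$ minimises $\max_f\Delta(f,f')$ over $f'$.

## 5 Theory

### 5.1 Counterfactual identifiability with nonlinear decoders

**Theorem 2.** *For every $L\ge1$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $P\le cd^{Q+1}$, let $\mathcal F$ be a class of size $P$, and let $\mathcal M$ be a set of at most $e^P$ possibly randomised $L$-Lipschitz predictors. Under model (2), with probability at least $1-e^{-cd}$ over $G$, every true pair $f\in\mathcal F$ and every $M\in\mathcal M$ satisfy*
$$W_2(M_\#p_0,p_1)\le c\sqrt d\quad\Longrightarrow\quad\operatorname{err}(M)\le\varepsilon.$$

The predictors need not be invertible. The families are fixed in advance, but $f$ and $M$ may both be selected after seeing $G$. In particular, $M$ may be the result of training.

**Corollary 3.** *For every $L\ge1$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $P\le cd^{Q+1}$. Fix a class $\mathcal F$ of size $P$ and at most $e^P$ CVAEs with $L$-Lipschitz $\mu_0,\mu_1,g_1$ and $\tau\le1$. Under model (2), with probability at least $1-e^{-cd}$, the following holds for every $f\in\mathcal F$ and each of these CVAEs. If*
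$$\mathbb E_{x\sim p_1,\,\omega}|x-g_1(\mu_1(x)+\tau\omega)|^2+\mathrm{KL}(q_0\|q_1)\le cd,$$
*then the predictor (1) has error at most $\varepsilon$. If also $\tau^2D\le cd$, then*
$$\mathbb E_{z\sim r_G}|\mu_0(f_0(z))-\mu_1(f_1(z))|^2\le\varepsilon^2d.\tag{4}$$

The restriction on $P$ cannot be removed.

**Proposition 4.** *Let $f_0=f_1=\mathrm{id}$. There is a set of $\exp(Cd^{Q+1}\log d)$ predictors, each $C$-Lipschitz, which with probability at least $1-e^{-d}$ contains an $M$ with $W_2(M_\#p_0,p_1)=o(1)$ and $\operatorname{err}(M)=2\sigma+o(1)$.*

These three results are proved in Appendix C.

### 5.2 Sample complexity

Let $n^*(P)$ be the least $n$ such that every class of size $P$ admits an estimator $\widehat M$, using $n$ observations per condition, with
$$\mathbb E_G\ \max_{f\in\mathcal F}\ \mathbb P\big(\operatorname{err}(\widehat M)>\varepsilon\mid G,f\big)\le\tfrac14.$$
The estimator knows the class and the constants of model (2), but neither $f$ nor $G$. The maximum is inside the expectation, so the decoders need not be independent of the latent law.

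**Theorem 5.** *There are $L_0,\varepsilon_0>0$, depending only on the constants of model (2), such that the following holds for $L\ge L_0$ and $0<\varepsilon\le\varepsilon_0$. If $2\le k\le Q$ and $Cd^k\log d\le P\le cd^{k+1}$, then*
$$c\sqrt{Pd^{k-1}}\ \le\ n^*(P)\ \le\ C\sqrt{Pd^{k-1}}.$$
*The estimator of Section 4 attains the upper bound, for all $L\ge1$ and $\varepsilon>0$.*

The two bounds are proved in Appendices D and E. For $P=d^\alpha$ with non-integer $\alpha\in(2,Q+1)$, they give
$$n^*\asymp d^{(\alpha+\lfloor\alpha\rfloor-1)/2}.$$
For example, when $Q\ge3$:

| Class size $P$ | $d^{2.1}$ | $d^{2.9}$ | $d^{3.1}$ | $d^{3.9}$ |
|---|---|---|---|---|
| Sample size $n^*$ | $d^{1.55}$ | $d^{1.95}$ | $d^{2.55}$ | $d^{2.95}$ |

The jumps occur because a class of size $d^k\log d$ can imitate every interaction of order below $k$. The evidence must then come from the higher orders. A pair of observations shares about $d/d^k$ nats through these, so two samples share about $n^2/d^{k-1}$ nats. Theorem 5 says that counterfactuals become learnable when this reaches $P$.

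At that point $n\ll d^k$. Each row of $G_k$ has order $d^k$ entries and is seen through only $O(n)$ noisy linear measurements, so it remains almost entirely unknown.

### 5.3 Scope of the assumptions

The theorems concern typical draws from model (2), and do not certify a particular dataset. Latent laws with widely separated cell types are not covered. We do not track the dependence of the constants on $\varepsilon$ or $L$. The lower bound is for a worst-case class, and particular architectures may be easier. Corollary 3 concerns population losses and says nothing about minibatch optimisation.

## 6 Discussion & Related Work

**Counterfactual inference.** Foster et al. (2022) treat linear decoders, and Gulrajani & Hashimoto (2022) give asymmetry conditions for linear maps between domains. Nonlinear results use monotonicity or auxiliary variables (Nasr-Esfahany et al., 2023; Shrestha & Fu, 2024; Braun et al., 2026), or an aligned pair (Shrestha et al., 2026). Kivva et al. (2022) and Wu (2026) identify piecewise affine decoders of Gaussian mixtures, up to affine maps, at the population level. Syrota et al. (2026) show that generic densities identify isometries between latent spaces, and prove consistency without a rate. To our knowledge, Theorem 5 gives the first matching polynomial bounds for general finite classes of nonlinear decoders with an unknown, continuous, high-dimensional latent law.

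**Unsupervised translation.** Galanti et al. (2018) proposed that unpaired translation succeeds because simple distribution-preserving maps are rare. Theorem 2 proves a form of this principle and locates the complexity at which it fails. The closest precedent for our setting is Goldwasser et al. (2023), who combine random languages with a finite class of translators. Their texts are discrete, and their learner is given a prior over the target language. We have only samples on both sides, which produces the square root in Theorem 5. In Procrustes matching (Niu et al., 2026), the datasets contain noisy copies of the same points, whereas ours have no individual in common.

**Techniques.** Estimation by pairwise tests follows Le Cam and Birgé (see Birgé, 2006). Deviation bounds for infimal convolutions go back to Maurey (1991) and Talagrand (1996). The shared information behind our lower bound is the predictive information of Bialek et al. (2001). The main new step is Lemma 9, which shows that a weakly informative predictive law already separates every wrong map in the class from the identity.

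**Data integration and fairness.** Inequality (4) says that an individual receives nearly the same code under either condition. When the condition is a batch, this is integration at the level of single cells. When it is a protected attribute, this is a mean-square form of counterfactual fairness (Kusner et al., 2017), obtained from marginal alignment and reconstruction.

**Conclusion.** In our model, a small random departure from the Gaussian prior makes nonlinear counterfactuals learnable from unpaired data, with fewer samples than the description length of the decoders. Whether an efficient algorithm can approach this sample size remains open.

## A Additional background

### A.1 Concentration

We write $\|\cdot\|_s$ for the $L^s$ norm of a random variable and $\rho(\varphi)$ for $\int\varphi\,d\rho$. We use four known facts.

- **Gaussian concentration.** If $F$ is a $\Lambda$-Lipschitz function of a Gaussian vector with covariance $\preceq I$, then $\mathbb P(|F-\mathbb EF|>\Lambda\sqrt{2t})\le2e^{-t}$. Hence $\|F-\mathbb EF\|_s\le C\Lambda\sqrt s$.
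- **Transport inequality** (Talagrand, 1996). If $\rho$ is a $\Lambda$-Lipschitz image of a standard Gaussian, then $W_2^2(\rho',\rho)\le2\Lambda^2\,\mathrm{KL}(\rho'\|\rho)$ for every $\rho'$.
- **Martingale moments** (Rio, 2009). Martingale differences satisfy $\|\sum_iD_i\|_s^2\le(s-1)\sum_i\|D_i\|_s^2$ for $s\ge2$.
- **Heavy-tailed sums** (Hitczenko et al., 1997; Kuchibhotla & Chakrabortty, 2022). Let $\ell\ge2$. If $Y_1,\dots,Y_n$ are independent and $\|Y_i\|_s\le bs^{\ell/2}$ for all $s\ge2$, then $\|\sum_i(Y_i-\mathbb EY_i)\|_s\le C_\ell\,b(\sqrt{ns}+s^{\ell/2})$.

**Lemma 6.** *Let $X$ be Gaussian with covariance $\preceq I$. Let $U,U'$ be bounded, with $U(x)\le U'(x')+\lambda|x-x'|^2$ for all $x,x'$. Then each of the events*
$$U(X)>\mathbb EU'(X)+2\lambda t,\qquad U'(X)<\mathbb EU(X)-2\lambda t$$
*has probability at most $e^{-t}$.*

*Proof.* Suppose the first event $\Omega$ has probability $p>0$. The transport inequality couples $X$ conditioned on $\Omega$ with $X$, at mean squared distance at most $2\log(1/p)$. Thus
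$$\mathbb EU'+2\lambda t<\mathbb E[U\mid\Omega]\le\mathbb EU'+2\lambda\log(1/p).$$
For the second event, apply this to the pair $(-U',-U)$. ∎

### A.2 Tensors

For a tensor $T$, let $\|T\|_*$ be the supremum of $|T(x_1,\dots,x_\ell)|$ over unit vectors. If $T$ has fixed order $\ell$ and all dimensions are at most $md$, then $\|T\|_*$ is at most twice the maximum over a product of $1/(2\ell)$-nets. This product has $e^{O(d)}$ points.

Put $A(u)=d^{-1/2}(a(u_1),\dots,a(u_d))$. This is a unit vector, and $A$ is $C/\sqrt d$-Lipschitz. We regard a vector in $\mathbb R^{N_j}$ as a tensor in $(\mathbb R^{md})^{\otimes j}$ that vanishes outside increasing indices. A matrix $T\in\mathbb R^{d\times N_j}$ is then a tensor of order $j+1$, and
$$\langle y,T\Phi_j(u)\rangle=d^{j/2}\tbinom dj^{-1/2}\,T(y,A(u),\dots,A(u)).\tag{5}$$
The prefactor is bounded.

Let $\beta=1+\max_j\|G_j\|_*/\sqrt d$. By the net bound, $\mathbb E\beta^2\le C$, and $\mathbb P(\beta>C_0)\le e^{-d}$ for some constant $C_0$. By (5), $\xi_G$ is $C\beta$-Lipschitz. So $r_G$ is a $C\beta$-Lipschitz image of a standard Gaussian.

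For $x\in\mathbb R^{N_j}$ and $u\sim N(0,I_d)$,
$$\|\langle x,\Phi_j(u)\rangle\|_s\le Cs^{j/2}|x|/\sqrt{N_j}.\tag{6}$$
To see this, group the terms by their largest index $i$. This gives martingale differences $\langle a(u_i),Y_i\rangle$, where the coordinates of $Y_i$ are sums of the same type and of order $j-1$. Since $\|\langle a(u_i),Y_i\rangle\|_s^2\le\sum_l\|Y_{i,l}\|_s^2$, the martingale inequality and induction give (6).

**Lemma 7.** *Let $Y_1,\dots,Y_n$ be independent tensors of fixed order $\ell\ge2$ and dimensions at most $md$. Suppose $\|Y_i(x_1,\dots,x_\ell)\|_s\le bs^{\ell/2}$ for all unit vectors and all $s\ge2$. Then*
$$\Big(\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|_*^2\Big)^{1/2}\le Cb\big(\sqrt{nd}+d^{\ell/2}\big).$$

*Proof.* Apply the bound for heavy-tailed sums with $s=d$ at each point of the net. Taking the maximum over $e^{O(d)}$ points costs a constant factor in $L^d$. ∎

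### A.3 Reductions

**Rounding.** Let $B^\circ$ be $B=(G_j)_{j<k}$ with entries rounded to $d^{-2Q}\mathbb Z$, provided $\max_{j<k}\|G_j\|_*\le C_0\sqrt d$. Otherwise put $B^\circ=0$. The set $\mathcal B$ of possible values has at most $\exp(Cd^k\log d)$ elements, and $S_{B^\circ}$ is $C$-bi-Lipschitz.

Let $G^\circ$ be $G$ with $B$ replaced by $B^\circ$. When $\beta\le C_0$, both $W_2^2(r_G,r_{G^\circ})$ and $\mathrm{KL}(r_G\|r_{G^\circ})$ are at most
$$C\,\mathbb E_u|\xi_G(u)-\xi_{G^\circ}(u)|^2\le Cd^{1-3Q}.$$
By Pinsker's inequality, $O(d^Q)$ samples from $r_G$ can be coupled to agree with samples from $r_{G^\circ}$ with probability $1-o(1)$. The latter have the form $S_{B^\circ}(z_i)$, where the $z_i$ follow the reduced model and are independent of $B^\circ$.

**The reduced model.** In the reduced model of order $k$ we reuse the symbols $G,r_G,\theta_j,\sigma,L$, and abbreviate
$$\Phi=\Phi_k,\qquad N=N_k,\qquad\theta=\theta_k,\qquad\kappa=\sum_{j\ge k}\theta_j^2\kappa_j.$$
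We still have $\mathbb E_Gr_G=\gamma$. Coupling through the same $(u,\chi)$ gives
$$W_2(r_G,r_{G'})\le\|G-G'\|_F/\sqrt N.\tag{7}$$
For a $C$-Lipschitz map $h$, the quantity $\|h-\mathrm{id}\|_{L^2(r_G)}$ is therefore $C/\sqrt N$-Lipschitz in $G$. Its mean square is $\|h-\mathrm{id}\|^2_{L^2(\gamma)}$. Hence, with probability at least $1-2e^{-t}$,
$$\|h-\mathrm{id}\|_{L^2(r_G)}\le\|h-\mathrm{id}\|_{L^2(\gamma)}+C\sqrt{t/N}.\tag{8}$$

**Latent and observed error.** The map $y\mapsto y-f_1(f_1^-(y))$ is $(1+L^2)$-Lipschitz and vanishes on the image of $f_1$. For the true pair $f$ and $h=f_1^-\circ M\circ f_0$, it follows that
$$\sqrt d\,\operatorname{err}(M)\le L\|h-\mathrm{id}\|_{L^2(r_G)}+(1+L^2)\|\operatorname{dist}_f\circ M\|_{L^2(p_0)}.\tag{9}$$

## B Detecting displacement

Let $\pi(y)=y/\max(|y|,\sqrt d)$, which is $1/\sqrt d$-Lipschitz and takes values in the unit ball. For $T\in\mathbb R^{d\times N}$, define
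$$\Psi_T(w,y)=\langle\pi(y),T\Phi(w)\rangle.$$
We will use $\Psi_T$ as a test function, first with the true coefficients and then with a crude estimate of them. In both cases its expected contrast is governed by the quantity $\Gamma$ below.

**Lemma 8.** *For each $\varepsilon>0$ there is $\eta>0$ such that the following holds for large $d$. Let $z=(u,v)\sim\gamma$ and $z'=(w,y)$ be jointly distributed, with $\mathbb E|z'-z|^2\ge\varepsilon^2d$. Then either $W_2(\operatorname{law}(z'),\gamma)\ge\eta\sqrt d$, or*
$$\Gamma:=\mathbb E\big[\langle\pi(v),v\rangle-\kappa_k(w,u)\langle\pi(y),v\rangle\big]\ge\eta\sqrt d.$$

*Proof.* Suppose both alternatives fail, with $\eta<\varepsilon/2$. By gluing couplings, we can replace $z'$ by a vector of law exactly $\gamma$ at $L^2$ distance at most $\eta\sqrt d$. The integrand is $C|v|/\sqrt d$-Lipschitz in $z'$. So after this replacement,
$$\Gamma\le C\eta\sqrt d,\qquad\mathbb E|z'-z|^2>\varepsilon^2d/4.$$

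Let $\alpha=\langle A(w),A(u)\rangle$. Comparing sampling of indices with and without replacement gives $\kappa_k(w,u)=\alpha^k+O(1/d)$. Also $\mathbb E(|v|-\sqrt d)^2\le2$, which gives $\mathbb E\langle\pi(v),v\rangle\ge\sqrt d-3$. Therefore
$$\mathbb E[\alpha^k\langle\pi(y),v\rangle]\ge(1-C\eta)\sqrt d.$$
By Cauchy–Schwarz, $\mathbb E\alpha^2\ge\mathbb E\alpha^{2k}\ge1-C\eta$. Assumption 1 bounds $1+\alpha$ away from zero, so $\mathbb E(1-\alpha)\le C\eta$.

It follows that $\mathbb E(1-\alpha^k)^2\le C\eta$, and hence $\mathbb E\langle\pi(y),v\rangle\ge(1-C\sqrt\eta)\sqrt d$. Thus $\mathbb E|\sqrt d\,\pi(y)-v|^2\le C\sqrt\eta\,d$. Since $y$ is standard Gaussian, $\mathbb E|y-\sqrt d\,\pi(y)|^2\le2$. We conclude that $\mathbb E|y-v|^2\le C\sqrt\eta\,d$.

For the other block, $d^{-1}\sum_i|a(w_i)-a(u_i)|^2=2(1-\alpha)$. By injectivity and compactness, for every $R$ there is $C_R$ such that
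$$(s-t)^2\le\varepsilon^2/16+C_R|a(s)-a(t)|^2+4s^2\mathbf 1_{|s|>R}+4t^2\mathbf 1_{|t|>R}.$$
Each $w_i$ and $u_i$ is standard normal. Choose $R$ so that the last two terms have total expectation at most $\varepsilon^2/16$. For small $\eta$ we obtain $\mathbb E|z'-z|^2\le\varepsilon^2d/4$, a contradiction. ∎

## C Counterfactual identifiability

*Proof of Theorem 2.* Condition on $B=(G_j)_{j<Q}$. With probability at least $1-e^{-d}$, the map $S_B$ is $C$-bi-Lipschitz. Absorb it into the decoders and work in the reduced model of order $Q$.

There are at most $e^{2P}$ maps $h=f_1^-\circ M\circ f_0$. They are $C$-Lipschitz and do not depend on $G=G_Q$. Put $\varepsilon'=\varepsilon/(4L)$. Fix one of these maps with $\|h-\mathrm{id}\|_{L^2(\gamma)}\ge\varepsilon'\sqrt d$, and let $W=W_2(h_\#r_G,r_G)$.

We claim that $\|W\|_2\ge c_1\sqrt d$ for a constant $c_1>0$. Apply Lemma 8 with accuracy $\varepsilon'$ to $z'=h(z)$. In the first alternative, convexity of $W_2^2$ gives
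$$\mathbb EW^2\ge W_2^2(h_\#\gamma,\gamma)\ge\eta^2d.$$
In the second, draw $G$ and then $z\sim r_G$. Marginally $z\sim\gamma$, and Gaussian conditioning gives $\mathbb E[G\mid z]=\theta v\Phi(u)^\top$. The function $\Psi_G$ is $C\beta$-Lipschitz by (5). Hence
$$\theta\eta\sqrt d\le\theta\Gamma=\mathbb E[\Psi_G(z)-\Psi_G(h(z))]\le C\,\mathbb E[\beta W]\le C\|W\|_2.$$
This proves the claim.

By (7), $W$ is $C/\sqrt N$-Lipschitz in $G$. So $W\ge c_1\sqrt d/2$ except with probability $2e^{-c_2dN}$. For the remaining maps $h$, (8) gives $\|h-\mathrm{id}\|_{L^2(r_G)}\le2\varepsilon'\sqrt d$ with a failure probability of the same form. If $P\le c_2dN/4$, a union bound makes these statements simultaneous.

Now suppose $W_2(M_\#p_0,p_1)\le c\sqrt d$. Then $W\le Lc\sqrt d$, so for small $c$ the map $h$ is one of the remaining ones. Also $\|\operatorname{dist}_f\circ M\|_{L^2(p_0)}\le c\sqrt d$. Inequality (9) completes the proof. ∎

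*Proof of Corollary 3.* When $\beta\le C_0$, the law $q_1$ is a $C$-Lipschitz image of a standard Gaussian. Thus $W_2^2(q_0,q_1)\le C\,\mathrm{KL}(q_0\|q_1)$. Let $E^2$ be the reconstruction term in the hypothesis. Then
$$W_2(M_\#p_0,p_1)\le LW_2(q_0,q_1)+E\le C\sqrt{cd}.$$
Theorem 2, with Lipschitz constant $L^2$ and accuracy $\varepsilon/(2L)$, gives the first assertion.

For the second, let $F(\zeta)=|\mu_1(g_1(\zeta))-\zeta|$. This function is $(1+L^2)$-Lipschitz, and $\|F\|_{L^2(q_1)}\le LE+\tau\sqrt D$. Hence $\|F\|_{L^2(q_0)}\le C\sqrt{cd}$. With $\zeta=\mu_0(f_0(z))+\tau\omega$, we have
$$|\mu_0(f_0(z))-\mu_1(f_1(z))|\le\tau|\omega|+F(\zeta)+L|g_1(\zeta)-f_1(z)|.$$
Taking $L^2$ norms gives (4). ∎

*Proof of Proposition 4.* The map $(u,v)\mapsto(u,2\xi_G(u)-v)$ changes $\chi$ to $-\chi$. It therefore preserves $r_G$ and has error $2\sigma$. On the event $\beta\le C_0$, round all entries of $G$ to $d^{-2Q}\mathbb Z$. This changes the map uniformly by $o(1)$. It leaves at most $\exp(Cd^{Q+1}\log d)$ possibilities, all $C$-Lipschitz. ∎

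## D Upper bound on the sample complexity

We work in the reduced model of order $k\ge2$ and put $\nu=n/N$.

### D.1 The predictive law has no simple symmetry

**Lemma 9.** *Let $d^{k-1/2}\le n\le N$ and $P\ge1$. Draw $z_1,\dots,z_n$ from $r_G$, and let $\bar r=\mathbb E[r_G\mid z_1,\dots,z_n]$. Let $\mathcal H$ be a fixed set of at most $e^{2P}$ maps, each $\Lambda$-Lipschitz and satisfying $\|h-\mathrm{id}\|_{L^2(\gamma)}\ge\varepsilon\sqrt d$. With probability at least $0.9-2e^{-P}$,*
$$W_2(\bar r,h_\#\bar r)\ge c\sqrt{d\nu}-C\sqrt{P/N}\qquad\text{for all }h\in\mathcal H.$$
*The constants may depend on $\Lambda$.*

*Proof.* Write $z_i=(u_i,v_i)$, where subscripts now index observations. Let $\mathbf u=(u_1,\dots,u_n)$ and
$$T=\sum_{i=1}^nv_i\Phi(u_i)^\top.$$
Let $z=(u,v)$ be a further draw from $r_G$. Its law given the training sample is $\bar r$. Its law given only $\mathbf u$ is $\gamma$.

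**Step 1: the conditional law of $T$.** Let $K_{il}=\kappa(u_i,u_l)+\sigma^2\delta_{il}$, so that $K_{ii}=1$. Gaussian conditioning gives $\mathbb E[v_i\mid\mathbf u,z]=\kappa(u_i,u)v$. Therefore
$$\mathbb E[T\mid\mathbf u,z]=v\big(\theta^2\nu\,\Phi(u)+R(u)\big)^\top,\qquad R(u)=\sum_i\kappa(u_i,u)\Phi(u_i)-\theta^2\nu\,\Phi(u).\tag{10}$$
Given $(\mathbf u,z)$, the rows of $T$ are independent, with covariance at most
$$\Sigma=\sum_{i,l}K_{il}\Phi(u_i)\Phi(u_l)^\top.$$
Orthogonality of the features shows that $R(u)$ is centred for each fixed $u$, and that
$$\mathbb E\Sigma=\big(\nu+\theta^2n(n-1)/N^2\big)I\preceq2\nu I.$$

**Step 2: three moment bounds.** Evaluate $T$ at $(\pi(v),A(u),\dots,A(u))$, leaving one of its $k+1$ arguments free. Let $J(z)^2$ be the sum of the squared norms of the $k+1$ resulting vectors. We claim that
$$\mathbb E\|R(u)\|_*^2\le C\nu^2d^{-1/4},\qquad\mathbb EJ(z)^2\le C\nu d,\qquad\mathbb E\|T\|_*^2\le Cd.\tag{11}$$

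For the first bound, fix $u$. Split each summand of $R(u)$ according to whether $|\kappa(u_i,u)|\le d^{1/8}/\sqrt N$, and centre the two sums separately. By (6), Lemma 7 applies to the first sum with $b=Cd^{1/8}/N$ and $\ell=k$. Its root mean square norm is at most
$$Cd^{1/8}\,\nu\Big(\sqrt{d/n}+d^{k/2}/n\Big)\le C\nu d^{-1/8}.$$
By (6) again, $\|\kappa(u_i,u)\|_{10}\le C/\sqrt N$. So the second sum has mean square Euclidean norm at most
$$n\,\mathbb E\big[\kappa^2\,\mathbf 1_{|\kappa|>d^{1/8}/\sqrt N}\big]\le C\nu/d.$$
This is sufficient because $\nu\ge cd^{-1/2}$.

For the second bound, $J^2$ is a sum of $O(d)$ terms $\langle x_0,Tx\rangle^2$. Here $x_0$ and $x$ have norm at most one and depend only on $z$. Each $\langle x_0,Tx\rangle$ has conditional variance at most $x^\top\Sigma x$. This has expectation at most $2\nu$, since $z$ is independent of $\mathbf u$. By (10), the squared conditional means sum to at most $(k+1)|v|^2(\nu+\|R(u)\|_*)^2$, whose expectation is at most $C\nu^2d\le C\nu d$.

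For the third bound, condition on $G$. The summands of $T$ are then independent with mean $\theta G_k/N$. For a unit vector $x_0$, the variable $\langle x_0,v_i\rangle$ is centred, and its $L^s$ norm is at most $C\beta\sqrt s$. By Hölder's inequality and (6), Lemma 7 applies with $b=C\beta/\sqrt N$ and $\ell=k+1$. Hence
$$\mathbb E[\|T\|_*^2\mid G]^{1/2}\le\nu\|G_k\|_*+C\beta\,\frac{\sqrt{nd}+d^{(k+1)/2}}{\sqrt N}\le C\beta\sqrt d.$$
This proves (11).

By Markov's inequality, with probability at least $0.9$ all three bounds hold conditionally on $\mathbf u$, with larger constants. This event does not involve $h$. We fix such a $\mathbf u$, and all remaining expectations are conditional on it.

**Step 3: one map.** Fix $h\in\mathcal H$ and put $W=W_2(\bar r,h_\#\bar r)$. We show that $\|W\|_4\ge c\sqrt{d\nu}$.

Apply Lemma 8 to $z'=h(z)$. In the first alternative, $\mathbb E\bar r=\gamma$ and convexity give $\mathbb EW^2\ge\eta^2d\ge\eta^2d\nu$. In the second, (10) and (11) give
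$$\mathbb E[\Psi_T(z)-\Psi_T(h(z))]\ge\theta^2\nu\,\Gamma-C\sqrt d\ \mathbb E\|R(u)\|_*\ge c\nu\sqrt d.\tag{12}$$

To bound the same quantity from above, expand the multilinear form (5). Each argument lies in the unit ball and is $C/\sqrt d$-Lipschitz. So for all $z,z'$,
$$|\Psi_T(z')-\Psi_T(z)|\le C\,J(z)\frac{|z'-z|}{\sqrt d}+C\|T\|_*\frac{|z'-z|^2}{d}.$$
Terms with three or more increments are absorbed into the last term, because each increment has norm at most two.

Integrate this inequality against an optimal coupling of $\bar r$ and $h_\#\bar r$, and then over $v_1,\dots,v_n$. Cauchy–Schwarz, (11) and (12) yield
$$c\nu\sqrt d\le C\sqrt\nu\,\|W\|_4+C\|W\|_4^2/\sqrt d.$$
Whichever term on the right is larger, $\|W\|_4\ge c\sqrt{d\nu}$.

**Step 4: all maps.** Write $G=\widehat G+G^\perp$, where $\widehat G$ is the posterior mean. Given $\mathbf u$, both parts are Gaussian with covariance $\preceq I$, and $G^\perp$ is independent of the training sample. Thus
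$$\bar r=\mathbb E_{G^\perp}\,r_{\widehat G+G^\perp}.$$
By (7), $W$ is a $(1+\Lambda)/\sqrt N$-Lipschitz function of $\widehat G$. Gaussian concentration gives $\mathbb EW\ge\|W\|_4-C/\sqrt N$. It also gives $W\ge\mathbb EW-C\sqrt{P/N}$ except with probability $2e^{-3P}$. A union bound finishes the proof. ∎

### D.2 Analysis of the estimator

*Proof of the upper bound in Theorem 5.* The enlarged class has size at most $2P$, which we rename $P$. Take $n=\lceil C_1\sqrt{PN/d}\,\rceil$, where the constant $C_1$ is chosen below. For large $C_1$ and $P\le dN/C_1^2$, we have $d^{k-1/2}\le n\le N$ and
$$P/N\le P/n\le d\nu/C_1^2.\tag{13}$$
The constants $c,C$ in this proof do not depend on $C_1$.

Generate $G$ and the $3n$ latent samples once, and assume $\beta\le C_0$. We show that the estimator succeeds simultaneously for every possible true pair $f^*$.

We need two consequences of Lemma 6, each used with $t=3P$.

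**(a)** Let $\hat\rho$ be the empirical law of $n$ draws from a $C$-Lipschitz image $\rho$ of a standard Gaussian, and let the potentials be fixed. Then each of
$$\hat\rho(\varphi_{i+1})\le\rho(\varphi_i)+CP/n,\qquad\hat\rho(\varphi_i)\ge\rho(\varphi_{i+1})-CP/n$$
fails with probability at most $e^{-3P}$. Indeed, the two empirical means, as functions of the underlying Gaussian variables, satisfy Lemma 6 with $\lambda=C/n$.

**(b)** Let $h$ be $C$-Lipschitz, and let the potentials depend only on the training sample. Then each of
$$r_G(\varphi_{i+1}\circ h)\le\bar r(\varphi_i\circ h)+CP/N,\qquad r_G(\varphi_i\circ h)\ge\bar r(\varphi_{i+1}\circ h)-CP/N$$
fails with probability at most $e^{-3P}$. Here we condition on the training sample and apply Lemma 6 to $G^\perp$, with $\lambda=C/N$ by (7).

**The truth passes every challenge.** Suppose the candidate is $f^*$. Given $G$ and the training sample, the $y_i$ and the $x'_{n+i}$ are independent samples from the same law. Let $\rho$ be its image under $f_1^-$. Comparing both averages in $\Delta_1$ with $\rho(\varphi_3)$ by (a) gives $\Delta_1\le CP/n$. Gaussian concentration gives $\Delta_2^2\le CP/n$. Thus
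$$\max_f\Delta(f,f^*)\le CP/n.\tag{14}$$

**The truth exposes every wrong candidate.** Suppose the challenger is $f^*$. Then $\bar r_{f^*}$ is the true predictive law $\bar r$. By (a) and then (b), the first average in $\Delta_1$ is at least
$$r_G(\varphi_5)-CP/n\ge\bar r(\varphi_6)-C'P/n.$$
Likewise, the second average is at most
$$r_G(\varphi_1\circ h)+CP/n\le\bar r(\varphi_0\circ h)+C'P/n.$$
We combine these with (3). We also apply Gaussian concentration to $\Delta_2$, noting that $\operatorname{dist}_{f^*}$ vanishes on treated observations. This gives
$$\Delta_1\ge\tfrac17W_2^2(\bar r,h_\#\bar r)-CP/n,\qquad\Delta_2\ge p_0(\operatorname{dist}_{f^*}\circ M_{f'})-C\sqrt{P/n}.\tag{15}$$

**Combining the bounds.** A union bound over pairs shows that (14) and (15) hold for all $f^*$ and $f'$, except with probability $Ce^{-P}$. As $f^*$ and $f'$ vary, there are at most $e^{2P}$ maps $h$. Apply (8) with $t=3P$ to all of them. Apply Lemma 9 to those with $\|h-\mathrm{id}\|_{L^2(\gamma)}\ge\varepsilon'\sqrt d$, where $\varepsilon'=\varepsilon/(4L)$. All of these events hold together with probability $0.9-o(1)$.

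By (14), the selected candidate satisfies $\Delta(f^*,\hat f)\le CP/n$. By (15) and (13), its map $h$ then satisfies
$$W_2(\bar r,h_\#\bar r)\le\frac{C}{C_1}\sqrt{d\nu},\qquad p_0(\operatorname{dist}_{f^*}\circ M_{\hat f})\le\frac C{C_1}\sqrt d.$$
For large $C_1$, Lemma 9 and (13) force $\|h-\mathrm{id}\|_{L^2(\gamma)}<\varepsilon'\sqrt d$. Then (8) gives $\|h-\mathrm{id}\|_{L^2(r_G)}\le2\varepsilon'\sqrt d$. The function $\operatorname{dist}_{f^*}\circ M_{\hat f}$ has variance at most $C$ under $p_0$, so (9) yields $\operatorname{err}(M_{\hat f})\le3\varepsilon/4$.

Finally, we return to model (2) by the coupling in Appendix A.3. The success event covers every true pair in the enlarged class, and so covers $(f_0\circ S_{B^\circ},f_1\circ S_{B^\circ})$ for every original $f$. Since $M_{\hat f}$ is $C$-Lipschitz, its errors under $r_G$ and $r_{G^\circ}$ differ by $o(1)$. We have used at most $2n\le C\sqrt{Pd^{k-1}}$ observations per condition. ∎

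## E Lower bound on the sample complexity

We first construct many well-separated symmetries of the prior.

**Lemma 10.** *If $1\le P\le cdN$, there is a set $\mathcal H$ of $\lceil e^{P/2}\rceil$ bijections of $\mathbb R^{2d}$ that preserve $\gamma$, are $C$-bi-Lipschitz, and have pairwise $L^2(\gamma)$ distance at least $c_0\sqrt d$. The constants depend only on $a$ and $k$.*

*Proof.* Let $\ell=\lfloor d/2\rfloor$, and view the first $2\ell$ coordinates of $v$ as complex numbers $\zeta_1,\dots,\zeta_\ell$. For $V\in\mathbb R^{\ell\times N}$, let $h_V$ fix all other coordinates and act by
$$\zeta_j\longmapsto\zeta_j\exp\Big(\mathrm i\,(1-|\zeta_j|)_+\sin\big((V\Phi(u))_j\big)\Big).$$
For fixed $u$, this rotates each circle about the origin, so it preserves $\gamma$. Its inverse is $h_{-V}$. By (5), it is $C$-bi-Lipschitz whenever $\|V\|_*\le C_0\sqrt d$.

Let $V,V'$ be independent standard Gaussian matrices. For each $u$, the entries of $V\Phi(u)$ and $V'\Phi(u)$ are independent standard normals. Hence $\mathbb E\|h_V-h_{V'}\|^2_{L^2(\gamma)}$ is a positive absolute constant times $\ell$. The distance is $C/\sqrt N$-Lipschitz in $(V,V')$, so it exceeds $c_0\sqrt d$ except with probability $2e^{-cdN}$.

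Draw $2\lceil e^{P/2}\rceil$ independent matrices. With positive probability, all pairs are separated and at least half of the matrices satisfy the norm bound. ∎

*Proof of the lower bound in Theorem 5.* Consider the class
$$\mathcal F=\big\{(\mathrm{id},\ S_B\circ h\circ S_B^{-1}):B\in\mathcal B,\ h\in\mathcal H\big\}.$$
It has at most $e^P$ members because $P\ge Cd^k\log d$. Its decoders are $L_0$-bi-Lipschitz for a constant $L_0$. Let $n=\lfloor c_1\sqrt{PN/d}\rfloor$, and suppose some estimator succeeds with $n$ observations per condition. It suffices to contradict this, since surplus observations can be discarded.

Choose the true pair by taking $B=B^\circ$ and $h$ uniform in $\mathcal H$. Draw $n$ further controls. If $\operatorname{err}(\widehat M)\le\varepsilon$, then by Markov's inequality the mean squared prediction error on these controls is at most $16\varepsilon^2d$ with probability at least $15/16$.

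Now use the coupling of Appendix A.3 for all $3n$ samples. Let $z_1,\dots,z_{3n}$ be the reduced latent variables, and put $\hat h=S_{B^\circ}^{-1}\circ\widehat M\circ S_{B^\circ}$. Apart from any internal randomness, $\hat h$ is a function of
$$B^\circ,\qquad z_1,\dots,z_n,\qquad h(z_{n+1}),\dots,h(z_{2n}).\tag{16}$$
For a constant $C_2$ depending only on model (2), the event
$$\mathcal E=\Big\{\frac1n\sum_{i=2n+1}^{3n}|\hat h(z_i)-h(z_i)|^2\le C_2\,\varepsilon^2d\Big\}$$
has probability at least $\frac34\cdot\frac{15}{16}-o(1)\ge\frac12$.

**A reference experiment.** Replace the $z_i$ by independent draws from $\gamma$, and change nothing else. Every member of $\mathcal H$ preserves $\gamma$, so $h$ is now independent of the variables (16) together with $z_{2n+1},\dots,z_{3n}$.

The empirical $L^2$ distance between two members of $\mathcal H$ on the last $n$ points is a $C/\sqrt n$-Lipschitz function of those points. So all such distances exceed $c_0\sqrt d/2$, except with probability $2|\mathcal H|^2e^{-cnd}$. When they do, and $\varepsilon\le\varepsilon_0$, at most one member of $\mathcal H$ can satisfy the inequality defining $\mathcal E$.

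For fixed $c_1$, the ratio $nd/P$ is as large as we wish once $P/(dN)$ is small enough. Thus $\mathcal E$ has probability at most $2e^{-P/2}$ in the reference experiment. By data processing, the KL divergence of the true experiment from the reference experiment is at least
$$\tfrac12\log\big(e^{P/2}/2\big)-\log2\ \ge\ P/5.\tag{17}$$

**Computing the divergence.** The two experiments differ only in the law of $(z_1,\dots,z_{3n})$. In the true experiment, given the $u_i$, the $d$ coordinate sequences of the $v_i$ are independent $N(0,K)$ vectors. Here $K$ is defined as in Appendix D.1, now for $3n$ points. Its eigenvalues satisfy $\lambda_i\ge\sigma^2$.

We have $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$ and $\mathbb E\kappa(u_1,u_2)^2=\sum_{j\ge k}\theta_j^4/N_j\le1/N$. So the divergence is
$$\frac d2\,\mathbb E\sum_i(\lambda_i-1-\log\lambda_i)\le\frac d{2\sigma^2}\,\mathbb E\|K-I\|_F^2\le\frac{9dn^2}{2\sigma^2N}\le\frac{9c_1^2}{2\sigma^2}\,P.$$
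For small $c_1$ this contradicts (17). Since $N\asymp d^k$, we conclude that $n^*(P)\ge c\sqrt{Pd^{k-1}}$. ∎
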